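# MINIMAX PROPERTIES OF HERMITE AND OTHER MARKOVIAN SERIES ESTIMATES OF A DENSITY

Claude

*Autonomous unpublished manuscript*

A density $f$ of total mass at most one is estimated from $n$ i.i.d. observations under the assumption $\sum\lambda_j^ra_j^2\le L^2$. Here the $a_j$ are its coefficients in the eigenfunctions of a symmetric sub-Markov semigroup with discrete spectrum $\{\lambda_j\}$. The minimax mean integrated square error is determined for every such system, every $L$ and every $n$, up to a factor depending only on $r$. In general the answer is a variational formula. When bias and variance balance at fewer than $n$ terms, it is the classical bound for the series estimate with an arithmetic mean replaced by a harmonic mean, and a linear estimate attains it. Under the same condition, the series estimate itself is minimax within such a factor for all systems if and only if $r\le1$. For Hermite functions it is so for every $r$, uniformly in the dimension, provided the normal density satisfies the assumption with $L/2$.

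*Key words and phrases.* Density estimates, Hermite functions, orthogonal series, Markov semigroups, minimax risk.

**1. Introduction.** The orthogonal series estimate of Čencov [2] replaces the first $q$ coefficients of a density by sample means. Schwartz [17] and Walter [20] studied it for the Hermite functions, which suit densities without compact support. Walter compared his bounds with the best possible rates that Wahba [19] had found for other methods, and he stressed how readily the method extends to several variables. This leads to two questions. When is a series estimate the best possible for the class of densities naturally attached to its system? Can the answer be made independent of the dimension?

In Gaussian white noise the answer is known: truncated series are minimax over every ellipsoid within an absolute constant (Donoho, Liu and MacGibbon [6]). For densities there are two obstacles. The noise depends on $f$, which may be unbounded in one place and nearly zero in another. Also, a perturbation of $f$ by orthogonal functions need not be nonnegative.

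Optimality has therefore been established one family at a time. Examples are the trigonometric system [8], [13] and the Hermite and Laguerre systems [1], [4], [11]. Hendriks [14] treated eigenfunction series on closed manifolds. Cleanthous et al. [3] obtained rates for spectral estimates under volume doubling and Gaussian heat kernel bounds. Klopp and Noskov [15] have matching upper and lower bounds for spectral classes of bounded densities on compact manifolds with polynomial spectral growth. Shrotriya and Neykov [18] describe the minimax error of a convex class by its local entropy, when the class is uniformly bounded and contains a density bounded away from zero. The constants in these results depend on the geometry or on the bounds for $f$.

We shall show that one property of the Hermite functions suffices for a general answer: they are the eigenfunctions of a sub-Markov semigroup. No metric, heat kernel bound, eigenvalue asymptotics, or pointwise bound on $f$ is needed. If $K_q$ is the kernel of the $q$th partial sum, the classical bound for the mean integrated square error (MISE) is

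$$L^2\lambda_{q+1}^{-r}+\frac1n\sup_f\iint\frac{f(x)+f(y)}2\,K_q(x,y)^2 .$$

We prove that the minimax MISE is, within a factor depending only on $r$,

$$\inf_q\Big\{L^2\lambda_{q+1}^{-r}+\frac1n\sup_f\iint\frac{2f(x)f(y)}{f(x)+f(y)}\,K_q(x,y)^2\Big\},$$

provided the two terms balance at fewer than $n$ coefficients. For a conservative semigroup on a probability space, this proviso can fail only when the minimax error exceeds a fixed constant. A second, variational, formula holds without the proviso. Our estimates use the values of $r$ and $L$; adaptation is not considered.

Section 2 gives the setting. Section 3 constructs a linear estimate with the harmonic mean variance, and Section 4 proves the matching lower bound. Section 5 decides when the ordinary series is good enough. Section 6 gives the variational formula. Section 7 treats the Hermite functions in all dimensions, including derivatives and the characteristic function.

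**2. Properties of Markovian systems.** Let $\mu$ be a $\sigma$-finite measure on a standard Borel space $S$. Let $\phi_1,\phi_2,\dots$ be a complete orthonormal system in real $L^2(\mu)$. Let $A\phi_j=\lambda_j\phi_j$, where $0\le\lambda_1\le\lambda_2\le\cdots\to\infty$. A finite system is continued by $\phi_j=0$, $\lambda_j=\infty$.

We call the system *Markovian* if each $P_t=e^{-tA}$ is given by a kernel $P_t(x,dy)\ge0$ with $P_t(x,S)\le1$. This is assumed throughout. It holds for the Hermite functions, with $A=|x|^2-\Delta$, and for the trigonometric system. It also holds for the Hermite, Laguerre and Jacobi polynomials with their weights, and for the Laplace eigenfunctions of a closed manifold, a finite weighted graph, or a bounded domain with Dirichlet conditions.

For $r,L>0$ let

$$\mathcal F=\Big\{f\in L^2:\ f\ge0,\ \int f\le1,\ \|A^{r/2}f\|\le L\Big\}.$$

For the Hermite functions on the line and integer $r$, finiteness of $\|A^{r/2}f\|$ is the hypothesis $(x-D)^rf\in L^2$ of [20]. The letters $c$ and $C$ denote positive constants **depending on $r$ alone**.

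The observations $X_1,\dots,X_n$ are i.i.d. with density $f$. Each is lost with probability $1-\int f$, and all functions are taken to vanish at a lost observation. Put

$$R=\inf_{\hat f}\sup_{f\in\mathcal F}E\|\hat f-f\|^2,$$

and let $R^1$ be the same quantity for those $f\in\mathcal F$ with $\int f=1$. We allow mass less than one because $\mathcal F$ need not contain a proper density. If some proper density $f_*$ satisfies $\|A^{r/2}f_*\|\le L/2$, then

$$R^1\le R\le8R^1+\|f_*\|^2/(2n).\tag{1}$$

To see this, let $m=\int f$. Replace each lost observation, and each other one with probability $\frac12$, by a draw from $f_*$. The new sample has the proper density $g=f/2+(1-m/2)f_*\in\mathcal F$. Now estimate $f$ by $2\hat g-(2-\hat m)f_*$, where $\hat m$ is the fraction not lost.

We shall use functions $u$ with values in a separable Hilbert space. Their pointwise norm is $|u|$, we put $\|u\|^2=\int|u|^2$, and operators act on each component. For $P=P_t$, the measure $J(dx,dy)=\mu(dx)P(x,dy)$ is symmetric and its marginals are at most $\mu$. Hence $P$ contracts $L^1$, it maps $\mathcal F$ into itself, and

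$$\langle u,Pv\rangle=\iint u(x)\cdot v(y)\,dJ,\qquad\iint|u(x)-u(y)|^2dJ\le2\langle u,(I-P)u\rangle.\tag{2}$$

With $\beta=\sup_{z>0}z^{r/2}e^{-z}$ we have

$$\|A^{r/2}P_tu\|\le\beta t^{-r/2}\|u\|.\tag{3}$$

For $f\in\mathcal F$ the function $f^\sharp=\sum_{i\ge0}2^{-i}P^if$ satisfies

$$f\le f^\sharp,\qquad f^\sharp\in2\mathcal F,\qquad Pf^\sharp\le2f^\sharp.\tag{4}$$

Two standard results are needed. First, the eigenfunctions of a symmetric sub-Markov semigroup which is compact on $L^2$ lie in every $L^p$, $1<p<\infty$ ([5], Section 1.6). In particular $\phi_j\in L^4$. Second, we use the minimax theorem of Fan [9]. If $v(z,y)$ is real valued, convex and lower semicontinuous in $z$ on a compact convex set, and concave in $y$ on a convex set, then $\min_z\sup_yv=\sup_y\min_zv$.

**3. Error of the estimate.** Let $\Pi$ be the projection on $\phi_1,\dots,\phi_q$. Let $K(x,y)=\sum_{j\le q}\phi_j(x)\phi_j(y)$ and $k(x)=K(x,x)$. Then $k\in L^2$ and $\int k\le q$. Define

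$$V_q=\sup_{\mathcal F}\int fk=\sup_{\mathcal F}\iint\frac{f(x)+f(y)}2K^2,\qquad U_q=\sup_{\mathcal F}\iint\frac{2f(x)f(y)}{f(x)+f(y)}K^2,$$

where the double integrals are with respect to $\mu\times\mu$ and $0/0=0$. Clearly $U_q\le V_q$. The series estimate

$$\sum_{j\le q}\hat a_j\phi_j,\qquad\hat a_j=\frac1n\sum_{i=1}^n\phi_j(X_i),\tag{5}$$

has MISE at most $L^2\lambda_{q+1}^{-r}+V_q/n$ on $\mathcal F$.

We correct it by means of a kernel $Z$ with $Z(x,y)=-Z(y,x)$ and $|Z|\le|K|$. The associated operator satisfies $\langle Zg,g\rangle=0$, so $I+Z$ has an inverse of norm at most 1. Put

$$\hat f=(I+Z)^{-1}\,\frac1n\sum_{i=1}^n(K+Z)(\cdot,X_i).\tag{6}$$

This is linear in the empirical measure, and it reduces to (5) when $Z=0$.

THEOREM 1. *For each $q\ge0$ there is a kernel $Z$, not depending on $f$ or $n$, for which the estimate* (6) *satisfies*

$$\sup_{f\in\mathcal F}E\|\hat f-f\|^2\le L^2\lambda_{q+1}^{-r}+U_q/n .$$

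For any $Z$ we have

$$E\hat f-f=(I+Z)^{-1}(\Pi+Z)f-f=-(I+Z)^{-1}(I-\Pi)f,$$

so the squared bias is at most $L^2\lambda_{q+1}^{-r}$. The integrated variance is at most $v(Z,f)/n$, where

$$v(Z,f)=\iint f(y)\,(K+Z)(x,y)^2\le4\int fk<\infty .$$

The kernels $Z$ form a weakly compact convex subset of $L^2(\mu\times\mu)$. The function $v$ is linear in $f$. It is convex in $Z$ and lower semicontinuous in norm by Fatou's lemma, hence weakly lower semicontinuous. For a given $f$, the choice

$$Z(x,y)=\frac{f(x)-f(y)}{f(x)+f(y)}K(x,y)$$

gives, after symmetrizing in $x$ and $y$,

$$v(Z,f)=\iint\frac{4f(x)^2f(y)}{(f(x)+f(y))^2}K^2=\iint\frac{2f(x)f(y)}{f(x)+f(y)}K^2\le U_q .$$

By the minimax theorem a single $Z$ has $v(Z,f)\le U_q$ for all $f\in\mathcal F$, as required.

**4. The best possible error.** Let $f\ge0$ belong to $L^1\cap L^2$. We call a pair $(f,u)$ *admissible* if

$$|u|\le f\qquad\text{and}\qquad n\Big|\int uv\Big|^2\le\int fv^2\quad\text{for all real }v\in L^2.\tag{7}$$

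The components of $u$ are directions in which $f$ will be perturbed. The first condition preserves positivity and the second limits the information in the sample. Define

$$\Phi=\sup\big\{\|u\|^2:\ f\in\mathcal F,\ (f,u)\text{ admissible},\ \|A^{r/2}u\|\le L\big\}.\tag{8}$$

A pair stays admissible if $f$ is increased, if $u$ is multiplied by a function bounded by 1, or if both are multiplied by a constant in $(0,1]$. Admissible pairs may be added, by summing the functions $f$ and listing together all components of the functions $u$. Finally $(Pf,Pu)$ is admissible along with $(f,u)$, since $|Pu|\le P|u|$ and

$$\int f(Pv)^2\le\int fP(v^2)=\int v^2Pf.$$

LEMMA 1. $R\ge c\,\Phi$.

Take $(f,u)$ as in (8). We may assume that $u\ne0$ and that it has finitely many components. Choose $t$ with $L^2t^r=\|u\|^2/2$. The part of $u$ with $\lambda_j>1/t$ has squared norm at most $\|u\|^2/2$. So for $P=P_t$ we have $\|Pu\|^2\ge\|u\|^2/(2e^2)$.

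Let $\xi$ be a standard normal vector and put

$$f_\xi=\kappa P\Big(2f+|u|\sin\frac{\xi\cdot u}{|u|}\Big).$$

Then $\kappa Pf\le f_\xi\le3\kappa Pf$, and (3) gives $\|A^{r/2}f_\xi\|\le\kappa(2+\sqrt2\beta)L$. With $\kappa=1/(6+2\beta)$, every $f_\xi$ lies in $\mathcal F$ and has mass at most $\frac12$.

The derivative of $f_\xi$ along a unit vector $\zeta$ is $\kappa P[(\zeta\cdot u)\cos(\xi\cdot u/|u|)]$. It is at most $f_\xi$ in absolute value, so the scores are bounded. In (7) take $v=1_{\{f>\delta\}}(\zeta\cdot u)/f$ and let $\delta\to0$. This gives $\int(\zeta\cdot u)^2/f\le1/n$. Since $(Pg)^2\le Pf\cdot P(g^2/f)$ when $|g|\le f$, we obtain

$$\int(\partial_\zeta f_\xi)^2/f_\xi\le\kappa/n .$$

A lost observation contributes no more than this to the Fisher information, by Schwarz's inequality and $\int f_\xi\le\frac12$. Thus the sample has information at most 1 in each direction, and the prior has information 1.

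Let $\psi_j(\xi)=\langle f_\xi,\phi_j\rangle$. The van Trees inequality [10] bounds the Bayes risk for $\psi_j$ from below by $(E\,\partial_\zeta\psi_j)^2$ divided by the sum of these two informations. Where $u\neq0$ the variable $\xi\cdot u/|u|$ is standard normal, so

$$E\nabla\psi_j=\kappa e^{-1/2}\int\phi_jPu.$$

Choosing the best $\zeta$ for each $j$ and summing, we find $R\ge\kappa^2\|Pu\|^2/(2e)$. The lemma follows.

The next lemma shows that $u$ need not be smooth. It is enough that a fixed part of it survives smoothing.

LEMMA 2. *Let $t>0$ and $b\ge1$. Let $(f_1+f_2,u)$ be admissible, where $f_1\in b\mathcal F$, $f_2\ge0$ and $\int f_2\le b$. Suppose that $\|f_2\|$ and $\|u\|$ are at most $bLt^{r/2}$. Then $\Phi\ge cb^{-2}\|P_tu\|^2$.*

Indeed, apply $P_t$ to the pair and divide by $b(2+\beta)$. By (3) the result competes in (8).

THEOREM 2. *For every Markovian system, all $r,L>0$ and $1\le q\le n$,*

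$$R\ge c\min\{L^2\lambda_q^{-r},\ U_q/n\}.$$

We may assume $\lambda_q<\infty$. Fix $f\in\mathcal F$ and $\lambda>\lambda_q$. Let $t=1/(10\lambda)$, $P=P_t$ and $h=f^\sharp$. For $s>0$ put

$$w_s=\min(1,h/s)^{1/3},\qquad T_s=w_s\Pi w_s,\qquad W=\int_0^\infty\|T_s\|_{HS}^2\,ds,$$

where $HS$ denotes the Hilbert–Schmidt norm. Then $0\le T_s\le I$. Since $\int_0^\infty w_s^4\,ds=4h$, we have $W\le4\int hk<\infty$. Since $w_s=1$ for $s\le h$,

$$W\ge\iint\min(h(x),h(y))K^2\ge\iint\frac{f(x)f(y)}{f(x)+f(y)}K^2.\tag{9}$$

The first step below needs the exponent $\frac13$ to be less than $\frac12$, and the second needs it to exceed $\frac14$.

*Step 1: $T_s$ survives smoothing.* We conjugate $P$ by a weight, as in the method of Davies [5]. Write $w=w_s$ and $T=T_s$. We claim that for $\psi\in L^2$ and $v=w\psi$,

$$\langle w^2\psi,P\psi\rangle\le\tfrac59\langle v,Pv\rangle+\tfrac49\sqrt2\,\|v\|^2.\tag{10}$$

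By (4) and the symmetry of $J$, for $J$-almost every pair either both of $h(x),h(y)$ vanish or neither does. Pairs of the first kind contribute nothing. For the others let $z=\log(h(x)/h(y))$. By symmetry the left side of (10) equals

$$\iint\cosh\Big(\log\frac{w(x)}{w(y)}\Big)v(x)v(y)\,dJ .$$

Now $|\log(w(x)/w(y))|\le|z|/3$, and the power series shows that $\cosh(z/3)-1\le\frac49(\cosh(z/2)-1)$. Hence the last integral is at most

$$\langle v,Pv\rangle+\tfrac49\iint(\cosh(z/2)-1)\,|v(x)v(y)|\,dJ .$$

By symmetry, Schwarz's inequality and $Ph\le2h$,

$$\iint\cosh(z/2)|v(x)v(y)|\,dJ=\iint\Big(\frac{h(y)}{h(x)}\Big)^{1/2}|v(x)v(y)|\,dJ\le\sqrt2\,\|v\|^2 .$$

As $\iint|v(x)v(y)|\,dJ\ge\langle v,Pv\rangle$, this proves (10).

Let $T'=wP\Pi w$. Then $T'\ge0.9\,T$, because $e^{-t\lambda_q}>0.9$. Apply (10) to $\psi=\Pi(w\phi_j)$, for which $v=T\phi_j$, and sum over all $j$. We get

$$0.9\|T\|_{HS}^2\le\operatorname{tr}(TT')\le\tfrac59\operatorname{tr}(TPT)+0.63\|T\|_{HS}^2 .$$

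Therefore

$$\|PT_s\|_{HS}\ge\tfrac25\|T_s\|_{HS}.\tag{11}$$

*Step 2: the region where $h$ is much smaller than $s$ may be discarded.* Let $M=5^{12}$, and let $D_s$ be multiplication by the indicator of $\{h\le s/M\}$. On that set $w_s=M^{-1/3}w_{s/M}$. Hence

$$\int_0^\infty\|D_sT_sD_s\|_{HS}^2\,ds\le M^{-4/3}\int_0^\infty\|T_{s/M}\|_{HS}^2\,ds=M^{-1/3}W .$$

For a positive operator $T$ of finite rank and an orthogonal projection $D$,

$$\|DT\|_{HS}^2=\operatorname{tr}(T^{1/2}DT^{1/2}\,T)\le\|T^{1/2}DT^{1/2}\|_{HS}\|T\|_{HS}=\|DTD\|_{HS}\|T\|_{HS}.$$

Schwarz's inequality in $s$ now gives

$$\int_0^\infty\|D_sT_s\|_{HS}^2\,ds\le M^{-1/6}W=W/25.\tag{12}$$

*Step 3: an admissible pair.* Let $u(x)$ be the element of $L^2(ds\times\mu)$ given by

$$u(x)(s,y)=n^{-1/2}\,1_{\{s<Mh(x)\}}\,w_s(x)K(x,y)w_s(y).$$

This is the kernel of $n^{-1/2}(I-D_s)T_s$. By (11), (12) and the triangle inequality,

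$$\|u\|^2\le W/n,\qquad\|Pu\|^2\ge W/(25n).$$

Since $0\le T_s\le I$,

$$n\Big|\int uv\Big|^2=\int_0^\infty\|T_s(I-D_s)v\|^2\,ds\le M\int hv^2 .$$

Also $n|u|^2\le Mhk$. Therefore $\int|u|\le(2Mq/n)^{1/2}\le(2M)^{1/2}$, which is the only use of $q\le n$.

We may assume $W>0$. Let $\theta=\min(1,Lt^{r/2}/\|u\|)$. The pair $(Mh+\theta|u|,\theta u)$ satisfies the hypotheses of Lemma 2 with $b=2M$. The two lemmas give

$$R\ge c\,\theta^2\|Pu\|^2\ge c\min\{L^2\lambda^{-r},W/n\}.$$

Use (9), take the supremum over $f$, and let $\lambda\downarrow\lambda_q$. This completes the proof.

To combine Theorems 1 and 2, put

$$\Psi=\inf_{q\ge0}\{L^2\lambda_{q+1}^{-r}+U_q/n\},\qquad q(n)=\inf\{q\ge0:\ U_{q+1}/n\ge L^2\lambda_{q+1}^{-r}\}.$$

Thus $q(n)$ is the number of terms at which the bounds for bias and variance balance.

COROLLARY 1. (a) *If $q(n)<n$, then $c\Psi\le R\le\Psi$, and the linear estimate of Theorem 1 with $q=q(n)$ has* MISE *at most $CR$ on $\mathcal F$.*

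(b) *If $\mu$ is a probability measure and $A1=0$, then $c\min(1,\Psi)\le R\le\Psi$ for all $L$ and $n$.*

For (a) let $q=q(n)$. Theorem 2 at $q+1$ gives $L^2\lambda_{q+1}^{-r}\le CR$. If $q\ge1$, then $U_q/n<L^2\lambda_q^{-r}$, and Theorem 2 at $q$ gives $U_q/n\le CR$. For (b) only the case $q(n)\ge n$ remains. Then $L^2\lambda_n^{-r}>U_n/n$, and the choice $f=1$ shows that $U_n\ge n$. Hence $R\ge c$.

REMARK. In case (b) we may take $f_*=1$ in (1), so the result holds for proper densities up to an additive term of order $1/n$. Suppose also that $A$ commutes with a transitive group of measure preserving maps, as on a sphere or a Cayley graph. Then $k\equiv q$ whenever $\lambda_q<\lambda_{q+1}$, so $\Psi=\inf_q\{L^2\lambda_{q+1}^{-r}+q/n\}$, and (5) achieves this bound. The constants are the same for all such spaces.

**5. Error of the uncorrected series.** The correction $Z$ can always be dispensed with up to smoothness $r=1$, which is the case that Walter added to the theorem of Schwartz. Beyond that point it is sometimes necessary.

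THEOREM 3. (a) *Let $r\le1$. For every Markovian system and $1\le q\le n$,*

$$R\ge c\min\{L^2\lambda_q^{-r},\ V_q/n\}.$$

*Consequently, if $q(n)<n$, the estimate* (5) *with a suitable $q$ has* MISE *at most $CR$ on $\mathcal F$.*

(b) *Let $r>1$ and $M>0$. There are a finite Markovian system and values of $L$ and $n$, with $q(n)<n$, for which every estimate $\sum\gamma_j\hat a_j\phi_j$ with nonrandom weights has maximal* MISE *greater than $MR$.*

Part (b) is proved in the Appendix. For (a), take $f\in\mathcal F$ and let

$$\varepsilon^2=\min\Big\{L^2\lambda_q^{-r},\ \frac1n\int fk\Big\},$$

which we may assume positive. Choose $t$ with $Lt^{r/2}=\varepsilon/4$, so that $t\lambda_q\le1/16$. Put

$$\theta=\min(1,n\varepsilon/\|k\|),\qquad g=\theta k/n,\qquad w=f+g,\qquad u=(\theta w/n)^{1/2}(\phi_1,\dots,\phi_q).$$

Then $\int g\le1$ and $\|g\|\le\varepsilon$. The pair $(w,u)$ is admissible, by $|u|^2=wg$ and Bessel's inequality. Moreover

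$$\|u\|^2=\int fg+\|g\|^2\ge\varepsilon^2,$$

by the first term if $\theta=1$ and by the second otherwise. For $P=P_t$, (2) gives

$$\langle u,Pu\rangle=\frac\theta n\sum_{j\le q}e^{-t\lambda_j}\int w\phi_j^2-\frac\theta{2n}\iint\big(\sqrt{w(x)}-\sqrt{w(y)}\big)^2K(x,y)\,dJ.\tag{13}$$

The first term is at least $0.9\|u\|^2$. In the second we use

$$\theta|K(x,y)|/n\le\sqrt{g(x)g(y)}\le\tfrac14\big(\sqrt{w(x)}+\sqrt{w(y)}\big)^2 .$$

By (2), its absolute value is then at most $\frac14\langle w,(I-P)w\rangle$. Since $r\le1$ we have $1-e^{-z}\le z^r$, and so $\langle f,(I-P)f\rangle\le\varepsilon^2/16$. The second term is thus at most $\frac14(\varepsilon/4+\varepsilon)^2<0.4\varepsilon^2$ in absolute value.

It follows that $\|Pu\|\ge\|u\|/2$. Scale $u$ down to norm $\varepsilon$ and apply Lemmas 1 and 2 with $f_1=f$, $f_2=g$ and $b=4$. We get $R\ge c\varepsilon^2$, which is the stated inequality. The consequence follows as in Corollary 1, because $V_q\ge U_q$ makes the balance for $V_q$ occur no later than $q(n)$.

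**6. Error when the number of terms is unrestricted.** The condition $q(n)<n$ cannot simply be dropped from Corollary 1(a). Take the Hermite polynomials for the standard normal measure on $\mathbb R^d$, with $\lambda_j$ the degree and $r=1$. Gross's inequality [12] states that

$$\int f^2\log(f^2/\|f\|^2)\le2\|A^{1/2}f\|^2.$$

By Jensen's inequality the left side is at least $\|f\|^2\log\|f\|^2$ for $f\in\mathcal F$. So the zero estimate gives $R=O(L^2/\log L)$ as $L\to\infty$, uniformly in $d$ and $n$. But $U_q\ge q$ and $\lambda_{d+1}=1$, so $\Psi\ge L^2$ when $d\ge nL^2$.

The quantity (8), on the other hand, is always of the right order.

THEOREM 4. *For every Markovian system, all $r,L>0$ and every $n\ge1$,*

$$c\,\Phi\le R\le C\,\Phi .$$

In view of Lemma 1, it is enough to show that for each $\varepsilon>0$ either $R\le C\varepsilon^2$ or $\Phi\ge c\varepsilon^2$. Let $\eta=2^{-32}$ and

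$$\mathcal D=\{g\in\mathcal F-\mathcal F:\ \|g\|=\varepsilon\}.$$

If $\mathcal D$ is empty, then $\mathcal F$ has diameter at most $\varepsilon$ and we are done.

Otherwise let $\Sigma$ range over the convex hull of the operators $g\otimes g$, $g\in\mathcal D$. Let $Q$ range over the convex set of positive operators of finite rank for which there is an $f\in\mathcal F$ with $n\langle v,Qv\rangle\le\int fv^2$ for all $v$. The operators $0\le B\le I$ form a compact set in the weak operator topology. So the minimax theorem gives

$$\max_B\inf_{\Sigma,Q}\operatorname{tr}B(\Sigma-Q)=\inf_{\Sigma,Q}\operatorname{tr}(\Sigma-Q)_+.\tag{14}$$

*Case 1: the value* (14) *is at least $\eta\varepsilon^2$.* We construct an estimate. The maximizing $B$ has $\langle g,Bg\rangle\ge\eta\varepsilon^2$ on $\mathcal D$, and $\operatorname{tr}BQ\le\varepsilon^2$ for all $Q$. Since $\mathcal F-\mathcal F$ is convex and contains 0,

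$$\|g\|^2\le\varepsilon^2+\eta^{-1}\|B^{1/2}g\|^2,\qquad g\in\mathcal F-\mathcal F.\tag{15}$$

Let $\psi_j=B^{1/2}\phi_j$. For $f\in\mathcal F$ and bounded $f'$ with $0\le f'\le f$, we may take

$$Q=n^{-1}\sum_{i\le l}(\sqrt{f'}\phi_i)\otimes(\sqrt{f'}\phi_i).$$

Letting $l\to\infty$ and then $f'\uparrow f$, we find $\sum_j\int f\psi_j^2\le n\varepsilon^2$. Hence the statistic $\hat y=n^{-1}\sum_i\sum_j\psi_j(X_i)\phi_j$ satisfies $E\|\hat y-B^{1/2}f\|^2\le\varepsilon^2$.

Choose $\hat f$ in a countable dense subset of $\mathcal F$ so as to minimize $\|\hat y-B^{1/2}\hat f\|$ within $\varepsilon$. Then

$$\|B^{1/2}(\hat f-f)\|\le2\|\hat y-B^{1/2}f\|+\varepsilon,$$

and (15) gives $R\le(1+9/\eta)\varepsilon^2$.

*Case 2: the value* (14) *is less than $\eta\varepsilon^2$.* We construct an admissible pair. Choose $\Sigma=\sum_{i\le l}\pi_i\,g_i\otimes g_i$ and $Q$, with its associated $f$, such that $Q'=(\Sigma-Q)_+$ has trace less than $\eta\varepsilon^2$. Put $G=(\sqrt{\pi_i}\,g_i)_{i\le l}$ and $\sigma=|G|$, so that $\|\sigma\|=\varepsilon$.

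Regard $G$ as an operator from $\mathbb R^l$ to $L^2$. Then $GG^*=\Sigma\le Q+Q'$. Douglas's lemma [7] says that $GG^*\le NN^*$ implies $G=N\Gamma$ for a contraction $\Gamma$. Taking $N=(Q^{1/2},Q'^{1/2})$, we get

$$G=Q^{1/2}\Gamma_1+Q'^{1/2}\Gamma_2$$

with contractions $\Gamma_1,\Gamma_2$. Regard $Q^{1/2}\Gamma_1$ as a function with values in $\mathbb R^l$. Let $u(x)$ be the projection of its value at $x$ on the ball of radius $\sigma(x)$ about the origin. This ball contains $G(x)$, and the projection is multiplication by a number in $[0,1]$. Therefore

$$|u|\le\sigma,\qquad\|u-G\|^2\le\eta\varepsilon^2,\qquad n\Big|\int uv\Big|^2\le\int fv^2.\tag{16}$$

Choose $t$ by $4L^2(2t/\eta)^r=\eta\varepsilon^2/2$, so that $Lt^{r/2}=c\varepsilon$, and let $P=P_t$. From $1-e^{-z}\le\eta/2+(2z/\eta)^r$ and then (16) we get

$$\langle G,(I-P)G\rangle\le\eta\varepsilon^2,\qquad\langle u,Pu\rangle\ge(1-3\sqrt\eta)\varepsilon^2.\tag{17}$$

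Each $|g_i|$ lies below an element of $2\mathcal F$. By (4) there is thus an $h\in6\mathcal F$ with

$$h\ge f+\sum\pi_i|g_i|,\qquad Ph\le2h.$$

The pair $(h,u)$ may fail to be admissible, since $|u|$ can be much larger than $h$. We repair this by concentrating both on level sets of the $g_i$. Let $H=\sigma^2/h$. For $\omega=(s,i)$ with $s>\frac18$, put

$$F_\omega=H\,1_{\{|g_i|>sH\}},\qquad u_\omega=uF_\omega/\sigma,\qquad d\nu(\omega)=2s\,ds\,\pi_i .$$

All these functions are taken to be zero where $\sigma=0$. Each pair $(F_\omega,u_\omega)$ is admissible, by (16) and the identity $hF_\omega^2/\sigma^2=F_\omega$. We also have

$$F_\omega\le8|g_i|,\qquad\int F_\omega\,d\nu\le h,\qquad\int F_\omega^2\,d\nu\le\sigma^2.\tag{18}$$

We claim that

$$\int\langle u_\omega,Pu_\omega\rangle\,d\nu\ge2^{-14}\varepsilon^2.\tag{19}$$

In proving this we write the arguments $x,y$ as subscripts. Call a pair $(x,y)$ with $\sigma_x\sigma_y>0$ *good* if

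$$|G_x-G_y|^2\le\sigma_x\sigma_y/16\qquad\text{and}\qquad1/128\le h_x/h_y\le128.$$

The measure $\sigma_x\sigma_y\,dJ$ has total mass between $(1-\eta)\varepsilon^2$ and $\varepsilon^2$. By (2) and (17), the first condition fails on a set of mass at most $32\eta\varepsilon^2$. Since $P(x,\{h>128h_x\})\le1/64$, Schwarz's inequality and symmetry show that the second fails on a set of mass at most $\varepsilon^2/4$. So the good pairs have mass at least $\varepsilon^2/2$.

Take a good pair, say with $H_x\ge H_y$. Then $\frac12\le\sigma_x^2/\sigma_y^2\le2$, so $H_y/H_x\ge2^{-8}$. The numbers $z_i=\min(|g_i(x)|,|g_i(y)|)$ satisfy

$$\Big(\sum\pi_iz_i^2\Big)^{1/2}\ge\sigma_x-|G_x-G_y|\ge\sigma_x/2,\qquad H_x\sum\pi_iz_i\le\sigma_x^2 .$$

Using $(a^2-\frac1{64})_+\ge a^2-a/8$ for $a\ge0$, we obtain

$$\int F_\omega(x)F_\omega(y)\,d\nu\ge H_xH_y\sum\pi_i\Big(\frac{z_i^2}{H_x^2}-\frac{z_i}{8H_x}\Big)\ge\frac{H_y}{H_x}\cdot\frac{\sigma_x^2}8\ge2^{-12}\sigma_x\sigma_y .$$

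For any pair with $\sigma_x\sigma_y>0$, write the integral on the left as $m_{xy}\sigma_x\sigma_y$. Then $0\le m_{xy}\le1$ by (18). Since $u_x\cdot u_y\le\sigma_x\sigma_y$, the left side of (19) is

$$\iint m_{xy}\,u_x\cdot u_y\,dJ\ge\iint m_{xy}\sigma_x\sigma_y\,dJ-\iint(\sigma_x\sigma_y-u_x\cdot u_y)\,dJ\ge(2^{-13}-3\sqrt\eta)\varepsilon^2 .$$

This proves (19).

Now add the pairs $(F_\omega,u_\omega)$ over the points of a Poisson process with intensity $\nu$. Call the sum $(F,u')$, and let $f_2=|F-EF|$. By (18) and the formulae for the mean and variance of a Poisson sum,

$$EF\le h,\qquad E\int f_2\le12,\qquad E\|f_2\|^2\le\varepsilon^2,\qquad E\|u'\|^2\le\varepsilon^2 .$$

Hence $(h+f_2,u')$ is almost surely admissible. The variable $Y=\langle u',Pu'\rangle$ is a Poisson sum of terms in $[0,64\varepsilon^2]$. So $\operatorname{Var}Y\le64\varepsilon^2EY$, while $EY\ge2^{-14}\varepsilon^2$ by (19). The Paley–Zygmund inequality gives $Y\ge2^{-15}\varepsilon^2$ with probability at least $2^{-23}$.

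By Markov's inequality, this event contains an outcome for which $\int f_2$, $\|f_2\|/\varepsilon$ and $\|u'\|/\varepsilon$ are all below an absolute constant. For that outcome $\|Pu'\|\ge Y/\|u'\|\ge c\varepsilon$. Lemma 2 yields $\Phi\ge c\varepsilon^2$, and the proof is complete.

REMARK. The proofs of Lemmas 1 and 2 and Theorem 4 need only the spectral theorem and some orthonormal basis. So Theorem 4 also holds when the spectrum is not discrete. The estimate in Case 1 is a linear statistic followed by a least squares fit. We do not know whether a purely linear estimate always suffices when $q(n)\ge n$.

**7. Higher dimensions.** We return to the Hermite functions, with $A=|x|^2-\Delta$ on $\mathbb R^d$, and use the loss $\|A^{p/2}(\hat f-f)\|^2$. For integer $p$ it controls the integrated square error of the $p$th derivatives. As $A$ commutes with the unitary Fourier transform, it controls that of the $p$th derivatives of the characteristic function as well.

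For $d=1$ the rate below is known [1], [4], [11]. Growing dimension was studied for Nikol'skii classes by McDonald [16]. The point here is that the constants do not depend on $d$, $L$ or $n$.

THEOREM 5. *Let $0\le p<r$. Suppose the standard normal density $\varphi$ on $\mathbb R^d$ satisfies $\|A^{r/2}\varphi\|\le L/2$, and let $\ell=L^2d^{-r}$. Then the minimax risk over the proper densities in $\mathcal F$, for the loss $\|A^{p/2}(\hat f-f)\|^2$, lies between $c$ and $C$ times*

$$d^p\,\ell\,(n\ell)^{-2(r-p)/(2r+d)} .$$

*The Hermite series truncated by total degree attains the upper bound.*

Define $\tau$ by $(4\pi\tau)^{-d/2}/n=\ell\tau^r$. It is within a factor $4\pi$ of $(n\ell)^{-2/(2r+d)}$. Since $A\varphi=d\varphi$ and $\|\varphi\|^2=(4\pi)^{-d/2}$, the hypothesis gives $\tau^{r+d/2}\le1/n$.

The kernel of $P_s$ is at most the Euclidean heat kernel. Taking $s=d/(2\lambda)$, we have

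$$\sum_{\lambda_j\le\lambda}\phi_j(x)^2\le e^{s\lambda}(4\pi s)^{-d/2}=\Big(\frac{e\lambda}{2\pi d}\Big)^{d/2}.\tag{20}$$

Truncation at $\lambda_*=d/(2e\tau)$ therefore gives risk at most $\lambda_*^p(\ell\tau^r+L^2\lambda_*^{-r})\le C\lambda_*^p\ell\tau^r$. This is the upper bound.

For the lower bound let $u=(u_1,\dots,u_n)$, where $nu_i$ is the normal density with mean $z_i$ and covariance $\tau I$. Put $F=\sum u_i$. The pair $(F,u)$ is admissible by Schwarz's inequality. With $t=\tau/d$ we have $\|u\|^2=\ell\tau^r=L^2t^r$ and

$$\frac{\langle u,Au\rangle}{\|u\|^2}=\frac d{2\tau}+\frac{d\tau}2+\frac1n\sum|z_i|^2 .$$

Draw the $z_i$ independently from $N(0,(1-\tau)I)$. Then $EF=\varphi$ and $E\|F-\varphi\|^2\le\|u\|^2$, and the displayed ratio has mean at most $2/t$. So for some choice of the $z_i$ we have $\|F-\varphi\|^2\le3\|u\|^2$ and the ratio is at most $6/t$. Jensen's inequality then gives $\|P_tu\|^2\ge e^{-12}\|u\|^2$. Lemmas 1 and 2, with $f_1=\varphi$, $f_2=|F-\varphi|$ and $b=2$, show that $R\ge c\ell\tau^r$.

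To pass to proper densities, note that

$$\|\varphi\|^2/n=\tau^{d/2}\ell\tau^r\le n^{-1/(2r+1)}\ell\tau^r.$$

By (1), $R^1\ge c\ell\tau^r$ for $n\ge C$. As $R^1$ is nonincreasing in $n$, the same holds for all $n$ with a smaller $c$.

Finally, suppose an estimate has maximal risk $\rho$ for the loss of order $p$. Let $0<\delta<1$, and replace its coefficients with $\lambda_j\le\delta\lambda_*$ by $\hat a_j$. By (20),

$$c\ell\tau^r\le R^1\le\delta^{1/2}\ell\tau^r+(\delta\lambda_*)^{-p}\rho .$$

A small $\delta$ depending only on $r$ gives $\rho\ge c\lambda_*^p\ell\tau^r$, as asserted.

## APPENDIX

We prove Theorem 3(b). Fix $r>1$ and $\Lambda\ge2$. Choose an integer $m$ with

$$(1-1/\Lambda)^{-2m}\ge2(\Lambda+1)\Lambda^r.\tag{a-1}$$

Let $b$ be a large integer, let $N=b^{m+1}$, and let $\delta>0$ be small. The space $S$ consists of a center $*$ of measure $1/\delta$ and of $N$ paths. Each path has vertices $0,\dots,m$, and vertex $i$ has measure $b^{-i}$. Define $A$ by

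$$\langle v,Av\rangle=\sum_{\text{paths}}\Big[v_0^2+\Lambda\sum_{i=1}^mb^{-i}(v_i-v_{i-1})^2+N^{-1}(v_*-v_m)^2\Big].\tag{a-2}$$

This is a weighted graph Laplacian plus a nonnegative potential, so the system is Markovian. Take

$$L^2=\delta^{r+1},\qquad n=\lceil(\Lambda/\delta)^r\rceil .$$

We let first $\delta\to0$ and then $b\to\infty$. Thus $\delta/n\sim\Lambda^{-r}L^2$, and $L=o(\delta)$ because $r>1$. Eventually $n$ exceeds the number of points of $S$, so $q(n)<n$.

*The spectrum.* Let $A'$ be the operator on one path obtained by setting $v_*=0$. As $b\to\infty$ its matrix tends to the triangular matrix given by

$$(A'v)_0=v_0,\qquad(A'v)_i=\Lambda(v_i-v_{i-1})\quad(1\le i\le m).$$

So its lowest eigenvalue tends to 1 and the others tend to $\Lambda$. The normalized lowest eigenfunction $\chi$ satisfies $\chi_i\to(1-1/\Lambda)^{-i}$. In the limit its norm is carried by vertex 0.

For fixed $b$, as $\delta\to0$, the matrix of $A$ in the basis of normalized point indicators tends to the direct sum of 0 and $N$ copies of $A'$. Hence the projection on $\phi_2,\dots,\phi_{N+1}$ tends to the projection on the $N$ copies of $\chi$. In the iterated limit, $\lambda_2,\dots,\lambda_{N+1}\to1$ and all later eigenvalues tend to $\Lambda$.

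Testing (a-2) on the indicator of the center gives $\lambda_1\le\delta$. Choose $\phi_1\ge0$. As $\delta\to0$, the matrix of $A$ acting on function values tends to a matrix with a simple zero eigenvalue. It follows that $\delta^{-1/2}\phi_1\to\psi$, where $\psi_*=1$ and $A\psi=0$ on the paths. The maximum principle, the equation at vertex $m$, and the $\mu$-weighted sum of the equations along a path give respectively

$$0\le\psi\le1,\qquad\psi_m\ge\frac1{b(\Lambda+1)},\qquad N\psi_0=1-\psi_m\le1.\tag{a-3}$$

*An upper bound for $R$.* Write $f\in\mathcal F$ as $a_1\phi_1+g$ with $g\perp\phi_1$. Then $a_1\le\max\phi_1\sim\delta^{1/2}$ and $\|g\|=O(L)=o(\delta)$. By (a-3), the mass of $f$ on the vertices numbered 0 is at most $(1+o(1))\delta$.

Estimate $f$ at those vertices by relative frequencies, and elsewhere by $\hat a_1\phi_1$. Each part has integrated variance at most $(1+o(1))\delta/n$. The bias is $-g$ restricted to the remaining points. By the description of the spectrum, its norm is at most $(\Lambda^{-r/2}+o(1))L$. Hence

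$$R\le(3+o(1))\Lambda^{-r}L^2.\tag{a-4}$$

*A lower bound for weighted series.* Suppose first that $\gamma_j\le\frac12$ for some $j$ with $2\le j\le N+1$. Let $g$ be the positive or the negative part of $\phi_j$, chosen so that $\|g\|^2\ge\frac12$. Then $f=(L/\beta)P_1g$ lies in $\mathcal F$, by (3) and $L^2\mu(S)\to0$. Its $j$th coefficient is at least $Le^{-\lambda_j}/(2\beta)$ in absolute value. So the squared bias is at least $cL^2$.

Suppose instead that $\gamma_j>\frac12$ for all these $j$. The function $f=\frac12\delta^{1/2}\phi_1$ lies in $\mathcal F$, since its mass tends to $\frac12$ and $\lambda_1\le\delta$. Its coefficients vanish for $j\ge2$. Keeping only the vertices numbered $m$, we see from (a-1) and (a-3) that the integrated variance is at least

$$\frac1{4n}\int f\sum_{j=2}^{N+1}\phi_j^2\ \ge\ (1+o(1))\,\frac{Nb^{-m}\,\delta\,\psi_m\chi_m^2}{8n}\ \ge\ \big(\tfrac14+o(1)\big)L^2 .$$

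In both cases (a-4) shows that the maximal MISE is at least $c\Lambda^rR$. Since $\Lambda$ is arbitrary, Theorem 3(b) follows.
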